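# Online Sum-Radii Leasing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sum-Radii Leasing, demands arrive over time in a metric space and must be covered by clusters, each leased for one of $K$ durations. The problem has been studied offline. We ask how well it can be solved online. Online, it contains Parking Permit twice, once in time and once in space, and each copy can cost a deterministic algorithm a factor of $\Omega(\log n)$ on $n$ demands. We show that the two factors do not multiply.

If the radius of a cluster is paid once per lease, the deterministic competitive ratio is $\Theta(\log n)$ for arbitrary positive opening costs. Our main result concerns the case in which the radius is rented too: a lease of type $k$ with radius $r$ costs $c_k(f+r)$, the opening cost $f$ is uniform, and any point may be a center. Here the direct primal-dual rule can lose a factor of $\Theta(\log^2 n)$. We give a deterministic algorithm for general metrics whose ratio is $O(\log n\,(\log\log n)^2)$ for every $K$, and $O_\varepsilon(\log n+K\log^\varepsilon n)$ for every fixed $\varepsilon>0$. It is therefore optimal up to a constant whenever $K\le\log^{1-\varepsilon}n$.

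**Keywords:** Leasing, Clustering, Sum of Radii, Parking Permit, Online Algorithms

## 1 Introduction

Consider an operator who rents transmitters to reach customers scattered over a region. When a customer appears outside the current coverage, the operator has to guess how far the new transmitter should reach and for how long it should be rented. Both guesses are subject to economies of scale, and each is an instance of the same online problem.

That problem is Parking Permit, introduced by Meyerson [11]. Its deterministic competitive ratio with $K$ permit types is $\Theta(K)$, and Coester and Turoczy [5] showed that it is exactly $K$. Anthony and Gupta [2] extended Meyerson's model to a general leasing framework.

On the spatial side, Sum-Radii Clustering was studied offline by Charikar and Panigrahy [4], and online on the line by Csirik et al. [6]. Koutris [10], and then Fotakis and Koutris [7], showed that its online version contains Parking Permit, with radii in the role of durations, and that its deterministic ratio is $\Theta(\log n)$. The thesis [10] also defines Sum-Radii Leasing and gives an offline constant-factor approximation. We know of no online algorithm for it.

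Leases usually multiply the guarantee of an online algorithm. Examples are the $O(K\log n)$ bounds for Facility Leasing [12] and Steiner Tree Leasing [3], and the randomized bounds for Steiner Forest Leasing [11] and set cover leasing [1]. The thesis [10] asks whether this behavior is necessary for facilities and forests. Its correspondence between radii and durations suggests a sharper test, which does not seem to have been considered: *when both directions of a leasing problem are Parking Permit problems, must an online algorithm pay the product of the two ratios?*

We study two ways of pricing a cluster. With *flat prices*, as in [10], the radius is paid once per lease. With *proportional prices*, the whole cost of the cluster is scaled by the lease type, as the cost of an edge is in Steiner Forest Leasing. Our results are as follows.

- For flat prices, with arbitrary positive costs for each center and type, we give a deterministic $O(\log n)$-competitive algorithm. This is optimal.
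- For proportional prices, with a uniform opening cost and unrestricted centers, we give a deterministic algorithm with ratio $O_\varepsilon(\log n+K\log^\varepsilon n)$ for every fixed $\varepsilon>0$. This is optimal for $K\le\log^{1-\varepsilon}n$. The direct extension of the primal-dual algorithm of [10, 7] guarantees only $O(K\log n)$.
- The same algorithm has ratio $O(\log n\,(\log\log n)^2)$ for every $K$.

Both algorithms work in any metric space and do not know $n$. For proportional prices and large $K$, a gap of at most $O((\log\log n)^2)$ to the lower bound remains, and we do not close it.

The interval model comes from [11]. The practice of leasing an enlarged copy of a tight ball comes from [4, 7]. What we add is a rule that changes the weight of a demand as clusters are bought around it, together with an analysis that compares long, narrow leases with short, wide ones. This comparison was suggested by Journé's covering lemma for rectangles [9], although we do not use that lemma. The two-dimensional parking permit problem of Hu et al. [8] is a different problem, whose second dimension is capacity.

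Section 2 defines the problem and simplifies its structure. Section 3 treats flat prices, and Section 4 treats proportional prices.

## 2 The Framework

### 2.1 Definition

Let $(M,d)$ be a metric space, and let $B(z,r)$ be the closed ball with center $z$ and radius $r$. There are $K$ lease types, with durations $l(1),\dots,l(K)$. Leasing the cluster $B(z,r)$ with type $k$ on day $t$ makes it available on days $t,\dots,t+l(k)-1$. A lease cannot be changed afterwards.

Demands arrive one at a time. Each has a location and a day, and the days are nondecreasing. A demand must lie in an available cluster before the next demand is revealed. We write $n$ for the number of demands and $C_{OPT}$ for the optimal offline cost.

**Definition 2.1.1 (Flat Prices).** Centers belong to a finite set $F\subseteq M$. Leasing $B(i,r)$ with type $k$ costs $f_i^k+r$, where $f_i^k>0$.

**Definition 2.1.2 (Proportional Prices).** Every point of $M$ may be a center. Leasing $B(z,r)$ with type $k$ costs $c_k(f+r)$, where $c_k>0$ and $f>0$.

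### 2.2 Examples

If $M$ is a single point, both problems are Parking Permit. If all demands arrive on one day and opening costs are uniform, only the cheapest type matters, and both problems are online Sum-Radii Clustering. For that problem, every deterministic algorithm has ratio $\Omega(\log n)$, even in tree metrics ([10, Theorem 6.3.1], [7, Theorem 4]). This gives the following lower bound.

**Proposition 2.2.1.** *Under either pricing rule, and for every $K\ge1$, every deterministic algorithm for* Sum-Radii Leasing *has competitive ratio $\Omega(\log n)$ in the worst case.*

The next example shows where a product can arise under proportional prices. Let $M$ be the leaves of a complete 4-ary tree of height $h$. Two distinct leaves are at distance $4^j$ if their lowest common ancestor has height $j$. Take $f=1$, $c_k=2^{k-1}$ and $l(k)=4^{k-1}$. Request every leaf on every day below $4^{K-1}$ whose base-4 digits are all 0 or 1.

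There are $n=2^{K-1}4^h$ demands, and a single lease covers them at cost at most $2n$. Pair a ball of radius $4^j$ with an aligned interval of length $l(k)$. If the pair contains any demand, it contains exactly $c_k4^j$ of them. So the primal-dual rule that leases a pair as soon as it has seen $c_k4^j$ uncovered demands leases all these pairs. It pays at least $K(h+1)n$, which for $h=K$ is $\Omega(\log^2 n)\cdot C_{OPT}$.

### 2.3 Simplifying the Problem

We first show that the algorithm may be given an upper bound $N$ on the number of demands.

**Lemma 2.3.1 (Guessing the Length).** *Suppose that for every $N\ge16$ there is an algorithm with ratio $\rho(N)$ on inputs of at most $N$ demands. Let $N_i=2^{2^i}$. Then there is an algorithm that does not know $n$ and has ratio $\sum_i\rho(N_i)$, where the sum is over all $i\ge2$ with $N_i\le\max\{16,n^2\}$.*

*Proof.* For $i=2,3,\dots$, serve the next $N_i$ demands with a fresh copy of the algorithm for $N_i$. The optimal cost of each phase is at most $C_{OPT}$. A phase $i>2$ starts only if $n>N_{i-1}=\sqrt{N_i}$. □

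The next lemma is the usual normalization from [11, 2].

**Lemma 2.3.2 (Interval Model).** *For proportional prices and at most $N$ demands, we may assume the following, at the loss of a constant factor.*

1. *We have $f=c_1=1$, $c_{k+1}\ge2c_k$ and $K\le1+\log_2N$.*
2. *The durations are increasing powers of two.*
3. *A lease of type $k$ is valid for an interval $[m\,l(k),(m+1)\,l(k))$ with $m$ an integer. We call this an interval of type $k$.*

*Proof.* Round each $c_k$ up, and each duration down, to a power of two. An original lease is covered by three aligned leases of its rounded type, so the optimum grows by a factor of at most 6. Conversely, an aligned lease bought during its interval can be simulated by an original lease bought on the same day.

Repeatedly discard a type if another remaining type is at least as long and at most as expensive. Rescale prices and distances so that $c_1=f=1$. Finally, discard the types with $c_k>N$, since such a lease can be replaced by one lease of type 1 for each demand that it serves. □

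## 3 Flat Prices

With flat prices, a budget essentially determines both the radius and the duration that we can afford. It is therefore enough to keep one account for each budget. Let $W=2+\log_2N$.

**Algorithm.** When an uncovered demand $x$ arrives, let
$$\alpha_x=\min_{i,k}\{f_i^k+d(x,i)\},$$
and lease a cluster that attains this minimum. Then do the following for each of the at most $W$ integers $b$ with $\alpha_x\le2^b\le2N\alpha_x$.

- Place a coin of value $\alpha_x/W$ at $x$, in account $b$.
- Suppose that the unspent coins of account $b$ within distance $2^{b+1}$ of $x$ have total value at least $2^b$. Then spend them. Among the pairs $(i,k)$ with $f_i^k\le2^b$ and $d(x,i)\le3\cdot2^b$, choose one of longest duration, and lease $B(i,7\cdot2^b)$ with type $k$.

Such a pair exists because $\alpha_x\le2^b$. The lease costs at most $8\cdot2^b$, so the total cost of the algorithm is at most $9\sum_x\alpha_x$.

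**Theorem 3.0.1.** *With flat prices, the deterministic competitive ratio of* Sum-Radii Leasing *is $\Theta(\log n)$.*

*Proof.* Consider a lease of the optimal solution with center $i^*$, type $k^*$ and cost $\gamma$, where $2^{b-1}<\gamma\le2^b$. Consider the demands that it serves and that our algorithm finds uncovered. Each has $\alpha_x\le\gamma$. Those with $\alpha_x<2^b/(2N)$ contribute at most $\gamma$ in total. Let the others be $x_1,\dots,x_m$, in order of arrival. All of them pay into account $b$.

Suppose that the coin of one of them is spent when a demand $y$ arrives, before $x_m$. Then $d(y,i^*)\le3\cdot2^b$, so $(i^*,k^*)$ is an eligible pair. The lease that we buy therefore expires no earlier than the optimal one. Its center is within $3\cdot2^b+3\cdot2^b+2^b$ of $x_m$. Thus $x_m$ is covered on arrival, a contradiction.

If $m\ge2$, the coins of $x_1,\dots,x_{m-1}$ are therefore still unspent after $x_{m-1}$ is processed. They lie within $2^{b+1}$ of $x_{m-1}$, so their total value is less than $2^b$. In all cases,
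$$\sum_s\alpha_{x_s}\le W2^b+\gamma\le(2W+1)\gamma.$$
Summing over the optimal leases gives a ratio of $O(\log N)$. Lemma 2.3.1 and Proposition 2.2.1 complete the proof. □

## 4 Proportional Prices

With proportional prices, the same budget buys a short, wide lease, a long, narrow lease, or anything in between. Our algorithm keeps all these options and controls how often a single demand pays for them. We work in the model of Lemma 2.3.2, with $N\ge16$.

### 4.1 A Deterministic Algorithm

Let $r_j=4^j$, $L=\lceil\log_4N\rceil$ and $\Lambda=\ln(L+1)>1$. We call $j\in\{0,\dots,L\}$ a *scale*. Define
$$w(g)=1+\frac{\ln g}{\Lambda}\qquad(1\le g\le L+1).$$
This function is increasing and takes values in $[1,2]$.

A demand is *missed* if it is uncovered on arrival. We denote the set of missed demands by $X$.

Each interval $I$ of type $k$ is divided into *batches*. For $k\ge2$, the batches are the intervals of type $k-1$ inside $I$. For $k=1$, each missed demand of $I$ is a batch.

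Each interval makes its own *purchases*. A purchase $P$ has a center $z_P$ and a scale $j_P$. The following notions refer to a fixed interval $I$, at a given moment.

- A pair $(z,j)$ is *open* if no purchase $Q$ of $I$ has both $j_Q\ge j$ and $d(z,z_Q)\le3r_{j_Q}$.
- The *core* of $(z,j)$ consists of the missed demands of $I$ that have arrived so far in $B(z,r_j)$. The core of a purchase is the core of its pair at the moment of purchase.
- The *level* $\lambda(x)$ of a demand $x$ is the largest scale of a purchase of $I$ whose core contains $x$. It is $-1$ if there is no such purchase.
- The *load* of an open pair $(z,j)$ is $\sum_x w(j-\lambda(x))$, summed over its core.

The load is well defined. Indeed, if a demand in the core had level at least $j$ because of a purchase $Q$, then $d(z,z_Q)\le2r_{j_Q}$, and the pair would not be open.

> **Algorithm 1: Weighted-Review**
>
> - When a demand $x$ is missed, lease $B(x,0)$ with type 1.
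> - At the end of every batch of an interval $I$ of type $k$, *review* $I$ as follows. While some open pair $(z,j)$ has load at least $c_kr_j$, choose such a pair with the largest $j$, record it as a purchase of $I$, and lease $B(z,4r_j)$ for $I$.

Every purchase raises the level of some demand, so each review terminates. During a review, loads only fall and pairs only close. Hence the scales purchased in one review are nonincreasing.

Define the *price* of a purchase of type $k$ as $\pi(P)=c_kr_{j_P}$. The lease costs at most $5\pi(P)$, so
$$C_{ALG}\le|X|+5\sum_P\pi(P).\tag{4.1}$$

The purpose of the weights is the following. Buying a small cluster lowers the load of the larger pairs around it. More demands must then arrive before one of those pairs is bought. We will show that demands which shorter leases have already clustered at that larger scale cannot arrive fast enough for this to happen often.

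### 4.2 The Structure of the Purchases

**Lemma 4.2.1 (Packing).** *For every interval $I$ of type $k$, every $z\in M$ and every integer $j\ge0$, at most $2c_kr_j$ missed demands of $I$ lie in $B(z,r_j)$. Consequently, $|X|\le8\,C_{OPT}$.*

*Proof.* For $j>L$ the claim follows from $r_j\ge N$. For $j\le L$ we use induction on $k$. Consider the last batch of $I$ that has a missed demand in $B(z,r_j)$.

At the start of this batch, $(z,j)$ was open. Otherwise $B(z,r_j)$ would lie inside a cluster leased for $I$, and the demand would not be missed. The load of $(z,j)$ was therefore less than $c_kr_j$. Since weights are at least 1, the earlier batches contribute fewer than $c_kr_j$ demands.

The last batch contributes one demand if $k=1$, and at most $2c_{k-1}r_j\le c_kr_j$ demands if $k\ge2$. This proves the first claim.

An optimal cluster of radius $r$ lies in a ball of radius $r_j\le4(1+r)$. So an optimal lease of cost $c_k(1+r)$ covers at most $8c_k(1+r)$ missed demands. □

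Define the *cell* of a purchase $P$ of $I$ recursively. It is the union of $\operatorname{core}(P)$ and the cells of all earlier purchases of $I$ whose cells meet $\operatorname{core}(P)$.

**Lemma 4.2.2 (Nesting).** *Let $P$ be a purchase of $I$.*

1. *The demands of $\operatorname{cell}(P)$ lie in $B(z_P,2r_{j_P})$.*
2. *If $Q$ is an earlier purchase of $I$ whose cell meets $\operatorname{cell}(P)$, then $j_Q<j_P$ and $\operatorname{cell}(Q)\subseteq\operatorname{cell}(P)$.*
3. *We have $\pi(P)/2\le|\operatorname{core}(P)|\le|\operatorname{cell}(P)|\le8\pi(P)$.*

*Proof.* We prove the first two claims by induction on the order of the purchases.

Suppose first that $\operatorname{cell}(Q)$ meets $\operatorname{core}(P)$. Then $\operatorname{cell}(Q)\subseteq\operatorname{cell}(P)$ by definition, and $d(z_P,z_Q)\le r_{j_P}+2r_{j_Q}$. Since the pair of $P$ was open, this forces $j_Q<j_P$. The diameter of $\operatorname{cell}(Q)$ is then at most $4r_{j_Q}\le r_{j_P}$, which proves the first claim.

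Now suppose that $\operatorname{cell}(Q)$ meets $\operatorname{cell}(P)$ but not $\operatorname{core}(P)$. Then it meets the cell of an earlier purchase $Q'$ whose cell does meet $\operatorname{core}(P)$. By induction, these two cells are nested. The cell of $Q$ cannot contain that of $Q'$. So $\operatorname{cell}(Q)\subseteq\operatorname{cell}(Q')$ and $j_Q<j_{Q'}<j_P$.

The lower bound in the third claim holds because weights are at most 2. The upper bound follows from the first claim and Lemma 4.2.1, applied with radius $r_{j_P+1}$. □

The purchases of $I$ thus form a forest. A purchase $Q$ is a *descendant* of $P$ if it is earlier and the two cells meet. Incomparable purchases have disjoint cells, and scales increase strictly towards the roots.

### 4.3 New and Old Demands

We now compare different lease types.

**Definition 4.3.1.** A demand $x\in\operatorname{cell}(P)$ is *old* for $P$ if it lies in the cell of a purchase with the same scale as $P$ and a smaller type. Otherwise it is *new* for $P$. We write $\operatorname{new}(P)$ for the set of new demands.

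A demand belongs to one interval of each type, and to at most one cell of each scale in that interval. It is therefore new for at most one purchase of each scale. Summing over the purchases of all types, we get
$$\sum_P|\operatorname{new}(P)|\le(L+1)|X|.\tag{4.2}$$

The next lemma limits the rate at which old demands arrive. The number of groups that it produces does not depend on the number of batches.

**Lemma 4.3.2 (Slots).** *Let $A$ be a purchase of an interval $I$ of type $k$, and let $\delta>0$. The batches of $I$ can be partitioned into at most $1+128/\delta$ groups of consecutive batches, called slots, with the following property. In any slot of more than one batch, at most $2\delta c_kr_j$ demands that are old for $A$ arrive in any ball $B(z,r_j)$.*

*Proof.* If $k=1$ there are no old demands, and one slot suffices. Let $k\ge2$ and $r=r_{j_A}$.

For each old demand, choose a purchase of scale $j_A$ and smaller type whose cell contains it. Let $\mathcal J$ be the family of inclusion-maximal intervals among the intervals of these purchases. The members of $\mathcal J$ are disjoint, each lies inside one batch of $I$, and together they contain all the old demands. Write $c(J)$ for the factor $c_{k'}$ of an interval $J$ of type $k'$.

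Each $J\in\mathcal J$ has a purchase of scale $j_A$ whose cell meets $\operatorname{cell}(A)$. By Lemma 4.2.2, the core of this purchase has at least $c(J)r/2$ demands and lies in $B(z_A,5r)$. By Lemma 4.2.1, at most $32c_kr$ missed demands of $I$ lie in $B(z_A,16r)$. Hence
$$\sum_{J\in\mathcal J}c(J)\le64c_k.$$

Let the *size* of a batch be the sum of $c(J)$ over the members of $\mathcal J$ inside it. Form the slots greedily: start a slot with the next batch, and append further batches while the total size is at most $\delta c_k$. Any two consecutive slots have total size greater than $\delta c_k$, which bounds the number of slots.

A slot of more than one batch has size at most $\delta c_k$. Applying Lemma 4.2.1 to each member of $\mathcal J$ inside that slot gives the required property. □

### 4.4 Bounding the Cost

Fix a real number $R\ge1$, which is used only in the analysis, and put
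$$\beta=(L+1)^{1/R},\qquad\delta=\frac1{32R},\qquad\Gamma=4\Big(1+\frac{128}{\delta}\Big)(1+\beta\Lambda)=O(R\beta\Lambda).$$

The first lemma says that a long sequence of purchases lowers the weights substantially.

**Lemma 4.4.1.** *For any scales $j_1<\dots<j_m$,*
$$\sum_{i=2}^m\big[w(j_i-j_1+1)-w(j_i-j_{i-1})\big]\ge\frac{m-1-\beta\Lambda}{R}.$$

*Proof.* Let $s_i=j_i-j_1+1$ and $u_i=\ln(s_i/s_{i-1})>0$. The $i$-th term equals
$$\frac1\Lambda\ln\frac{s_i}{s_i-s_{i-1}}=\frac1\Lambda\ln\frac1{1-e^{-u_i}}.$$
It is nonnegative, and it is at least $\ln(1/u_i)/\Lambda$. Since $\sum_iu_i\le\Lambda$, at most $\beta\Lambda$ indices have $u_i>1/\beta$. Every other term is at least $\ln\beta/\Lambda=1/R$. □

**Lemma 4.4.2.** *Let $A$ be a purchase, and let $\mathcal P$ be a set of purchases in the subtree rooted at $A$. Suppose that every $P\in\mathcal P$ satisfies*
$$|\operatorname{cell}(P)\cap\operatorname{new}(A)|\le2\delta\,\pi(P).$$
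*Then $\sum_{P\in\mathcal P}\pi(P)\le\Gamma\,|\operatorname{cell}(A)|$.*

*Proof.* Take the slots that Lemma 4.3.2 gives for $A$, and let $s$ be their number. A purchase belongs to the slot of the batch at whose end it is made.

Consider a purchase $P\in\mathcal P$ in a slot $S$, and a demand $x\in\operatorname{core}(P)$. Let $\lambda_S(x)$ be the level of $x$ at the start of $S$, or $-1$ if $x$ has not yet arrived. Let $\lambda_P(x)$ be its level just before $P$. Define
$$D(x,P)=w(j_P-\lambda_S(x))-w(j_P-\lambda_P(x))\ge0.$$
This is the weight that $x$ loses, for the pair of $P$, during the slot. We bound the total loss from above and from below.

*Upper bound.* We claim that
$$\sum_{x\in\operatorname{core}(P)}D(x,P)\le\frac{|\operatorname{core}(P)|}{2R}.\tag{4.3}$$

Suppose first that $S$ is a single batch. The earlier purchases of the same review have scale at least $j_P$, so their cores are disjoint from $\operatorname{core}(P)$. Every term is then zero.

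Otherwise, let $q$ be the number of demands of $\operatorname{core}(P)$ that arrive during $S$. At most $2\delta\pi(P)$ of them are new for $A$, by assumption. At most $2\delta\pi(P)$ are old for $A$, by Lemma 4.3.2. Thus $q\le4\delta\pi(P)$.

At the start of $S$, the pair of $P$ was open and had load less than $\pi(P)$. Since weights are at most 2,
$$\sum_{x\in\operatorname{core}(P)}w(j_P-\lambda_S(x))\le\pi(P)+2q.$$
At the moment of purchase, its load was
$$\sum_{x\in\operatorname{core}(P)}w(j_P-\lambda_P(x))\ge\pi(P).$$
The difference is at most $2q\le8\delta\pi(P)\le16\delta|\operatorname{core}(P)|$. This proves (4.3).

*Lower bound.* Fix a demand $x\in\operatorname{cell}(A)$ and a slot $S$. Let $P_1,\dots,P_m$ be the purchases of $\mathcal P$ in $S$ whose cores contain $x$, in order of purchase. Their scales satisfy $j_1<\dots<j_m$. Moreover, $\lambda_S(x)\le j_1-1$, and $\lambda_{P_i}(x)\ge j_{i-1}$ for $i\ge2$. Lemma 4.4.1 gives
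$$\sum_{i=1}^mD(x,P_i)\ge\frac{m-1-\beta\Lambda}{R}.$$
This inequality also holds when $m=0$.

Now let $T=\sum_{P\in\mathcal P}|\operatorname{core}(P)|$. Sum the lower bound over all demands of $\operatorname{cell}(A)$ and all slots, and compare with (4.3):
$$\frac{T-s(1+\beta\Lambda)\,|\operatorname{cell}(A)|}{R}\le\frac{T}{2R}.$$
Hence $T\le2s(1+\beta\Lambda)|\operatorname{cell}(A)|$. The lemma follows because $\sum_{P\in\mathcal P}\pi(P)\le2T$. □

Call a purchase $P$ *novel* if $|\operatorname{new}(P)|>\delta\pi(P)/16$, and *repeated* otherwise. By (4.2), the novel purchases of all types have total price at most
$$512R(L+1)|X|.\tag{4.4}$$
It remains to bound the repeated ones.

**Lemma 4.4.3.** *For every purchase $A$, the repeated purchases in the subtree rooted at $A$ have total price at most $2\Gamma|\operatorname{cell}(A)|$.*

*Proof.* We use induction on the height of $A$. If $A$ is novel, apply the induction hypothesis to its children. Their cells are disjoint subsets of $\operatorname{cell}(A)$, so the claim follows.

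Suppose that $A$ is repeated. Call a purchase $P$ in its subtree *bad* if
$$|\operatorname{cell}(P)\cap\operatorname{new}(A)|>2\delta\pi(P).$$
The purchase $A$ itself is not bad. Let $P_1,\dots,P_h$ be the bad purchases that have no bad ancestor in this subtree. Their cells are disjoint, so Lemma 4.2.2 gives
$$\sum_i|\operatorname{cell}(P_i)|\le8\sum_i\pi(P_i)\le\frac{8\,|\operatorname{new}(A)|}{2\delta}\le\frac{\pi(A)}4\le\frac{|\operatorname{cell}(A)|}2.$$

By induction, the repeated purchases in the subtrees of $P_1,\dots,P_h$ have total price at most $\Gamma|\operatorname{cell}(A)|$. No other purchase in the subtree of $A$ is bad. By Lemma 4.4.2, those other purchases also have total price at most $\Gamma|\operatorname{cell}(A)|$. □

We can now combine the two kinds of purchases.

**Theorem 4.4.4.** *For proportional prices, inputs of at most $N$ demands and every $R\ge1$,* Weighted-Review *has competitive ratio*
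$$O\big(R\,L+R\,K\,(L+1)^{1/R}\,\Lambda\big).$$

*Proof.* For a fixed type, the cells of the roots of all its forests are disjoint subsets of $X$. By Lemma 4.4.3, the repeated purchases of all types therefore have total price at most $2\Gamma K|X|$. Together with (4.1) and (4.4), this gives
$$C_{ALG}\le\big(1+2560R(L+1)+10\,\Gamma K\big)|X|.$$
Lemma 4.2.1 completes the proof. □

**Theorem 4.4.5.** *For proportional prices, there is a deterministic online algorithm for* Sum-Radii Leasing *in arbitrary metric spaces that does not know $n$ and satisfies both of the following bounds.*

1. *Its ratio is $O(\log n\,(\log\log n)^2)$, for every $K$.*
2. *Its ratio is $O_\varepsilon(\log n+K\log^\varepsilon n)$, for every fixed $\varepsilon>0$.*

*In particular, the optimal deterministic ratio is $\Theta(\log n)$ whenever $K\le\log^{1-\varepsilon}n$ for a fixed $\varepsilon>0$.*

*Proof.* Run Weighted-Review in the phases of Lemma 2.3.1. The value of $L$ doubles from one phase to the next, and it is $O(\log n)$ in the last phase.

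For the first bound, take $R=\Lambda$ in each phase. Then $(L+1)^{1/R}=e$, and by Lemma 2.3.2 only $O(L)$ types remain. The ratio of the phase is thus $O(L\Lambda^2)$.

For the second bound, we may assume $\varepsilon\le1$. Taking $R=2/\varepsilon$, the ratio of the phase is $O_\varepsilon(L+KL^\varepsilon)$.

In both cases, the sum over the phases is within a constant factor of its last term, with the constant depending on $\varepsilon$ in the second case. The final statement follows from Proposition 2.2.1. □

We do not know whether a ratio of $O(\log n)$ is attainable for proportional prices and every $K$. We also leave open the case of proportional prices with opening costs that depend on the center.
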